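# What Does Eviction Cost?

Claude

*Autonomous unpublished manuscript*

## Tight Depth–Memory Tradeoffs for Evicted, Quantized and Merged KV Caches

### Abstract

A key–value (KV) cache can be fitted into a memory budget by evicting tokens, by keeping more tokens at lower precision, or by merging tokens into summaries. We ask whether this choice changes the depth needed for multi-hop reasoning. We study $k$-hop pointer chasing on $n$ tokens with a shared cache of $\Theta(s\log n)$ bits per layer, and write $r=n/s$. For $k\ge\log n$ and $\min(k,r)\le n^\delta$, where $\delta>0$ is a constant, we prove three results.

*(1) The exact tradeoff for soft compression.* The optimal depth is $\Theta(\min\{k,\ r,\ \sqrt k+r\log k/\log n\})$. Mixed-precision quantization attains it, and no merging rule does better.

*(2) The price of eviction.* Eviction needs depth $\Theta(\min\{k,r\})$, even when every token is rescored at every layer. Its worst-case loss against quantization is therefore $\Theta(\log n/\log\log n)$.

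*(3) A round–communication tradeoff.* For $\log n\le k\le n^\delta$, two-party pointer chasing on permutations costs $\Theta(n\log n)$ bits with up to $c\sqrt k$ rounds, and $\Theta(n\log k)$ bits with between $\sqrt k/c$ and $ck$ rounds. Saving a large constant factor of the rounds thus costs as much as saving a square root.

## 1 Introduction

Wang (2026) proposed measuring the effect of cache compression by the depth a Transformer needs to follow $k$ pointers when each layer can attend to only $s$ tokens. In that model a token is either stored whole or absent, and softer forms of compression are left open. Practical systems also trade token count against precision, and experiments suggest that this trade matters for reasoning (Li, 2026).

We ask a comparative question: *with the same number of bits per layer, how much depth is lost by storing only whole tokens?*

One might expect no loss, since part of a pointer cannot be followed. But a short code can say which tokens will be needed together. If consecutive tokens of the chain share a code, one layer can fetch them all. We determine how much this helps and prove that no other use of the bits helps more.

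**Contributions.**

1. **Soft caches (Theorem 3.1):** matching upper and lower bounds for quantization and merging.
2. **Separation (Theorem 3.2, Corollary 3.3):** the exact worst-case gap between eviction and soft compression.
3. **Communication (Theorem 3.4, Corollary 3.5):** tight superlinear lower bounds for pointer chasing that allow polynomially many rounds.

**Relation to prior work.** The closest result is due to Zhang (2026, Appendix B). For $k$ separate layers of permutations, he obtains $O(\sqrt k)$ rounds with $O(\log\log n)$ bits per pointer, by building partitions that are consistent along intervals of layers. Our upper bound uses the same idea. A single permutation has no given layers, so we construct the intervals by random leader election. This costs $O(\log k)$ bits per pointer, which we prove necessary.

Our main contribution is the pair of lower bounds. Radhakrishnan, Reddy and Venkat (2026) proved an $\Omega(n\log n)$ bound for two rounds. Zhang notes that no such bound is known for more rounds, for any variant of pointer chasing, even far below $\sqrt k$ rounds. Theorem 3.4(b) proves it up to $c\sqrt k$ rounds. For $ck$ rounds and general $k$, the best bound we know of is linear (see Blin et al., 2026, for a variant). Theorem 3.4(a) gives the optimal $\Omega(n\log k)$.

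## 2 Setup

We write $\log$ for the base-2 logarithm.

**Definition 2.1 (Pointer chasing).** In $\mathrm{PC}_{n,k}$, token $i\in[n]$ holds $(i,\pi(i))$ for a permutation $\pi$, and $n\ge4k$. Put $z_t=\pi^t(1)$. A query token at position $0$ must output $z_k$.

**Definition 2.2 (Three kinds of cache).** Fix $1\le s\le n$, and put $r=n/s$ and $M=3s\lceil\log n\rceil$. Each layer begins with an instruction broadcast by a controller that sees only the earlier caches. The tokens then form a cache by one of the following rules, each token acting on its own state and the instruction.

- *Eviction.* Each token computes a score or abstains. The cache holds the positions and complete states of the at most $s$ highest scorers, with ties broken by position.
- *Quantization.* The instruction fixes $s'\le n$ and $b$ with $s'(b+\log(en/s'))\le M$. Each token may volunteer a $b$-bit code. The cache holds the positions and codes of the first $s'$ volunteers, or of all volunteers if there are fewer.
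- *Merging.* The instruction fixes a monoid with at most $2^M$ elements. Each token chooses an element, and the cache is their product in order of position.

Every token then attends to the cache and updates its state by an unrestricted MLP. Shared randomness is allowed. Let $L_{\rm evict}$, $L_{\rm quant}$ and $L_{\rm merge}$ be the least depths that solve $\mathrm{PC}_{n,k}$ with probability at least $2/3$ on every input.

**Remark 2.3 (Modeling assumptions).** A quantized cache takes at most $(en/s')^{s'}2^{bs'}\le2^M$ values, so positions are paid for. Union followed by truncation is associative, so $L_{\rm merge}\le L_{\rm quant}$.

Eviction includes Wang's locality-respecting controllers, because the later states of a once-cached token can be recomputed from the caches. As in that model, the controller's computation is unrestricted. Remark 4.9 shows that the separation does not depend on this.

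Our lower bounds allow arbitrary states, instructions and updates. Our upper bounds use one attention head, with $O(\log n)$-bit states and instructions.

## 3 Main Results

Throughout, $\delta>0$ is a small absolute constant and $n$ is large. Proofs are in Section 4.

### 3.1 Soft compression

**Theorem 3.1.** *If $k\ge\log n$ and $\min(k,r)\le n^\delta$, then both $L_{\rm quant}$ and $L_{\rm merge}$ are*
$$\Theta\Big(\min\Big\{k,\ r,\ \sqrt k+\frac{r\log k}{\log n}\Big\}\Big).$$

With $\kappa=\log n/\log k$, there are four regimes.

| Compression ratio | Optimal depth |
|---|---|
| $r\le\sqrt k$ | $\Theta(r)$ |
| $\sqrt k\le r\le\kappa\sqrt k$ | $\Theta(\sqrt k)$ |
| $\kappa\sqrt k\le r\le\kappa k$ | $\Theta(r/\kappa)$ |
| $r\ge\kappa k$ | $\Theta(k)$ |

Across the second regime, memory shrinks by a factor $\kappa$ while depth changes by only a constant factor.

### 3.2 The price of eviction

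**Theorem 3.2.** *In the same range, $L_{\rm evict}=\Theta(\min\{k,r\})$.*

For locality-respecting controllers this is an elementary bound on parallel queries. Theorem 3.2 also covers scores computed by tokens that have never been cached.

The theorem is incompatible with the windowed pointer-doubling bound stated by Wang (2026), which would give depth $O(\log k)$ at $s=k$. The sketch there caches a window of the chain without saying how the controller locates it. Our construction supplies that step, using low-precision entries.

**Corollary 3.3.** *The maximum of $L_{\rm evict}/L_{\rm quant}$ over this range is $\Theta(\log n/\log\log n)$. The same holds for $L_{\rm evict}/L_{\rm merge}$.*

*Proof.* The two theorems bound both ratios by $O(\kappa)$, and $\kappa\le\log n/\log\log n$. When $k$ and $r$ are $\Theta(\log^2n)$, the depths are $\Theta(\log^2n)$ and $\Theta(\log n\log\log n)$. ∎

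### 3.3 The round–communication tradeoff

Let $A$ and $B$ be disjoint sets of size $N$. Alice holds a bijection $f:A\to B$ and Bob holds a bijection $g:B\to A$. Put $\pi=f\cup g$, fix $z_0\in A$, and let $z_t=\pi^t(z_0)$. The players alternate messages, one per round, and the transcript determines the output.

To treat eviction, we let messages contain *disclosures* as well as ordinary bits. A disclosure gives the speaker's pointer at a vertex determined by the transcript so far.

**Theorem 3.4.** *There are constants $c,\delta_0>0$ such that the following holds for large $N$ and $k\le N^{\delta_0}$. Suppose a deterministic protocol uses $R\ge1$ rounds, at most $C$ ordinary bits and at most $q\le cN$ disclosures. Suppose it outputs $z_k$ with probability at least $0.6$ for independent uniform $f,g$.*

*(a) If $R\le ck$, then $C\ge cN\log k$.*

*(b) If $R\le c\sqrt k$, then $C\ge cN\log N$.*

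**Corollary 3.5.** *Let $\log N\le k\le N^{\delta_0}$, and let $c>0$ be a small enough constant. The $R$-round public-coin communication complexity of computing $z_k$ is $\Theta(N\log N)$ for $2\le R\le c\sqrt k$, and $\Theta(N\log k)$ for $\sqrt k/c\le R\le ck$.*

## 4 Proofs

Sections 4.1–4.6 prove Theorem 3.4. We first extend the transcript so that each pointer is either known or spread out. A successful protocol must make all $k$ pointers of the chain known, but can afford to make only a small fraction of all pointers known. It must therefore aim at the chain, and we give two bounds on how well it can aim.

Assume $R\le k$ and $q\le N$, and fix a parameter $e^4\le K\le N^{\delta_0}$. A nonnegative random variable is *negligible* if its expectation is at most $(kK)^{O(1)}N^{-\Omega(1)}$, with absolute constants. This property survives square roots, polynomial factors in $kK$, and sums of polynomially many terms with a common bound. We choose $\delta_0$ so that all negligible quantities below have expectation $o(1)$.

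We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of absolute entries. Let $Z=\{z_0,\dots,z_{k-1}\}$.

### 4.1 A normal form for protocols

A partial transcript confines $(f,g)$ to a rectangle, on which $f$ and $g$ are independent and uniform. On this rectangle put $P(x,y)=\Pr[\pi(x)=y]$. This matrix is doubly stochastic. Write $P_E$ for the same matrix conditioned on an event $E$. Alice owns $A$ and the edges leaving it, and Bob owns the rest.

An edge $(x,y)$ and its source $x$ are *fixed* if $P(x,y)=1$. All other vertices, and the steps leaving them, are *free*. The *segment* of a free vertex $x$ is the maximal path of fixed edges ending at $x$, possibly of length zero. Its first vertex is its *head*. Distinct segments are disjoint. Call $x$ *odd* if its head lies on the other side, and *even* otherwise.

We extend round $\ell$ to three steps.

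1. The speaker reveals the pointers of the set $O_\ell$ of his or her odd vertices.
2. The speaker sends the original message.
3. While a question of either of the following kinds exists, the speaker answers the first one in some fixed order:
   - (i) "Is $\pi(x)=y$?", where the speaker owns $x$ and $K/N<P(x,y)<1$.
   - (ii) "Does $E$ hold?", where $E$ depends only on the speaker's input, $\Pr[E]\ge N^{-N^{1/4}}$, and $\|P_E-P\|_1>N^{2/3}$.

Probabilities refer to the current rectangle. Every answer shrinks the rectangle, so step 3 ends.

*State $\ell$* is the extended transcript after round $\ell$. In every state,
$$P(x,y)\le K/N\quad\text{for all free }x.\tag{1}$$
Let $S_\ell$ be the set of vertices outside $O_\ell$ that become fixed in round $\ell$.

**Lemma 4.1 (Parity).** *After round $\ell$, its speaker has no odd vertex. In state $\ell$, the segment of each vertex of $O_{\ell+1}$ meets $S_\ell$.*

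*Proof.* Initially no vertex is odd. Say Bob speaks. Only edges entering $A$ become fixed, so heads in $B$ remain heads. Bob's even vertices therefore stay even while they are free, and step 1 fixes his odd ones.

Now let $x\in A$ be odd after the round, with head $h\in B$. Before the round, $h$ was the head of some free vertex $y$. Alice then had no odd vertex, so $y\in B$ and $y$ was even. Since $y$ now lies on the segment of $x$, it belongs to $S_\ell$. ∎

Consequently, on any walk of positive probability, two free steps of the last speaker are separated by a free step of the other player. Also, a segment that ends in $Z$ either lies inside $Z$ or contains $z_0$. Hence $O_1=\emptyset$ and
$$|O_{\ell+1}|\le|S_\ell|,\qquad |Z\cap O_{\ell+1}|\le|Z\cap S_\ell|+1.\tag{2}$$

**Lemma 4.2 (Few vertices become fixed).** $\displaystyle\mathbb E\sum_\ell|S_\ell|\le q+\frac{C+3N}{\ln K-3}$.

*Proof.* We estimate the entropy of the final state in nats. An answer that is "yes" with probability $p$ has entropy at most $p\ln(e/p)$.

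The potential $\sum_xH(P(x,\cdot))$ starts at $2N\ln N$, and no communication increases its expectation. By Pinsker's inequality and Cauchy–Schwarz, a question of kind (ii) decreases its expectation by at least
$$p\sum_x\mathrm{KL}\big(P_E(x,\cdot)\,\|\,P(x,\cdot)\big)\ge pN^{1/3}/2 .$$
So the expected sum of $p$ over these questions is at most $4N^{2/3}\ln N$. Their total entropy is at most $4N^{2/3}\ln N\,(1+N^{1/4}\ln N)\le N$.

Let $F_0=\sum|O_\ell|$. Split $\sum|S_\ell|$ as $F_1+F_2+F_3$. Here $F_1\le q$ counts disclosures at free vertices, $F_2$ counts "yes" answers of kind (i), and $F_3$ counts the rest. By the chain rule, the entropy of the final state is at most
$$C+N+\mathbb E\big[(F_0+F_1)\ln N+F_2(1+\ln N-\ln K)\big].$$
On the other hand, $N!/(N-j)!\ge(N/e)^j$, so the entropy is at least $(\ln N-1)\,\mathbb E[F_0+F_1+F_2+F_3]$.

By (2), $F_0\le F_1+F_2+F_3$. Comparing the two bounds gives $(\ln K-3)\,\mathbb E[F_2+F_3]\le C+N+2q$. ∎

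### 4.2 The chain is nearly Markov

When discussing a state, we call the last speaker Bob and the next speaker Alice. In state $0$, Alice is the first speaker. All arguments are symmetric in the players.

Let $T$ be $P$ with Alice's rows replaced by her actual bijection. For a doubly stochastic matrix $X$, an *$X$-walk* is a Markov chain with transition matrix $X$.

**Lemma 4.3.** *Fix $\ell\le R$ and a vertex $u$, and let $v$ be an independent uniform vertex. Let $\omega$ be the pair of $k$-step paths of $\pi$ from $u$ and from $v$. The following total variation distances are negligible:*

*(a) between the law of $\omega$ given state $\ell$ and the law of independent $P$-walks from $u$ and $v$;*

*(b) between the law of $\omega$ given state $\ell$ and $f$, and the law of independent $T$-walks from $u$ and $v$.*

*Proof.* Expose the first path step by step, then $v$, then the second path. For a step $x\to y$, let $E$ be the event that the previously exposed edges of its owner are present. By independence, the step has conditional probability $P_E(x,y)$. This remains true given the other player's entire input.

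Put $\gamma=N^{-1/6}$. Call the step *surprising* if $P_E(x,y)>(1+\gamma)P(x,y)$. An outcome with no surprising step has at most $(1+\gamma)^{2k}$ times its probability under the walks. So each distance is at most $2k\gamma$ plus the conditional probability of a surprise.

In state $0$, a surprise requires a repeated vertex, which has probability $\rho_0=O(k^2/N)$. For $\ell\ge1$, let $\rho_\ell$ be the overall probability that the speaker of round $\ell$ has a surprising step in state $\ell$. Alice's surprises are the same in states $\ell-1$ and $\ell$, since her set of possible inputs is unchanged. It remains to bound the probability that Bob has a surprise and Alice has none.

Fixed steps are never surprising, and neither is Bob's first free step. Consider a later free step of Bob, from $x$, and trace the current path backwards over fixed edges. Since $x$ is even, we reach either a free step of Alice or the choice of $v$. Call this the *entry*. It has at most $2k+1$ possible positions in the exposure.

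Fix such a position, and condition on the state and the history before it. This determines Bob's $P_E$, because the intervening edges are Alice's or fixed. By (1), the probability that the entry is unsurprising and leads to a given free $x\in B$ is at most $2(K+k)/N$. The step from $x$ is then surprising with probability at most $(2/\gamma)\|P_E(x,\cdot)-P(x,\cdot)\|_1$.

If $\Pr[E]\ge N^{-N^{1/4}}$, then $\|P_E-P\|_1\le N^{2/3}$, because no question of kind (ii) remains. Summing over $x$ gives at most $4(K+k)N^{-1/6}$. The histories with smaller $\Pr[E]$ have total probability at most $(2N)^{2k+2}N^{-N^{1/4}}$. Therefore
$$\rho_\ell\le\rho_{\ell-1}+O\big(k(K+k)N^{-1/6}\big).$$
Since $R\le k$, every $\rho_\ell$ is negligible. ∎

By averaging, part (a) also holds with both starting vertices uniform. Write $\Delta$ for that negligible distance.

### 4.3 How well one message can aim

Let $W$ be the set of Bob's free vertices, and $W'$ the set of heads in $A$. Let $\Gamma$ be $P$ with all rows outside $W$ set to zero. It is a doubly stochastic block on $W\times W'$. A *$\Gamma$-step* is a step leaving $W$, or equivalently a step entering $W'$.

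For $\ell<R$, let $P'$ be the matrix of state $\ell+1$. The matrices $P$, $T$ and $P'$ agree on Bob's rows. For $X\in\{P,T,P'\}$, let $G_X^{t,j}(x,y)$ be the probability that the $X$-walk from $x$ is at $y$ at time $t$ and has made exactly $j$ $\Gamma$-steps, which include its first and last steps.

**Lemma 4.4 (Exchange).** *The following quantity is negligible:*
$$\xi_\ell=\max_{t,j\le k}\ \max_{X\in\{T,P'\}}\|G_X^{t,j}-G_P^{t,j}\|.$$

*Proof.* For $j=1$ the matrices coincide. Let $j=2$ and $t=i+2$, and fix $x\in B$ and $y\in A$. For a walk $p=(p_0,\dots,p_i)$ put
$$\phi(p)=\Gamma(x,p_0)\,\mathbf 1[p_0,\dots,p_{i-1}\notin W]\,\Gamma(p_i,y)\in[0,K^2/N^2].$$
Outside $W$, the matrix $T$ agrees with $\pi$. So $G_T^{t,2}(x,y)$ is $2N$ times the average of $\phi$ over the $i$-step paths of $\pi$. Likewise $G_P^{t,2}(x,y)=2N\bar\phi$, where $\bar\phi$ is the mean of $\phi$ on a uniformly started $P$-walk.

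The product $(\phi(p)-\bar\phi)(\phi(p')-\bar\phi)$ has mean zero on two independent such walks. By the definition of $\Delta$,
$$\mathbb E\big[(G_T^{t,2}-G_P^{t,2})(x,y)^2\mid\text{state }\ell\big]\le8K^4\Delta/N^2 .$$
Summing over $x,y$ shows that $\|G_T^{t,2}-G_P^{t,2}\|_F$ is negligible.

By Lemma 4.1, a $P'$-walk with no $\Gamma$-step has at most one free step. Its probability therefore equals the probability, given state $\ell+1$, that it is a path of $\pi$. Thus $G_{P'}^{t,2}=\mathbb E[G_T^{t,2}\mid\text{state }\ell+1]$, and Jensen's inequality handles $X=P'$.

For $j>2$,
$$G_X^{t,j}=\sum_{i_1+\dots+i_{j-1}=t-j}\Gamma(X-\Gamma)^{i_1}\Gamma\cdots(X-\Gamma)^{i_{j-1}}\Gamma .$$
Replace $X$ by $P$ one gap at a time. Group the resulting differences by the index, starting time and length $i$ of the replaced gap. There are at most $k^3$ groups, each of the form $U_1(G_X^{i+2,2}-G_P^{i+2,2})U_2$. The matrices $U_1,U_2$ are nonnegative and entrywise at most powers of doubly stochastic matrices, so their norms are at most $1$. ∎

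We will use one smoothing fact twice. Start an $X$-walk anywhere, and let $\alpha_i(u)$ be the probability that it begins its second $\Gamma$-step at time $i$ from $u$. Then
$$\sum_i\|\alpha_i\|_1\le1,\qquad\|\alpha_i\|\le\sqrt{K/N}.\tag{3}$$
Indeed, given the time and origin of the first $\Gamma$-step, its endpoint has point masses at most $K/N$. Doubly stochastic steps do not increase the largest point mass, so $\|\alpha_i\|_\infty\le K/N$. The same holds for the reversed walk, with matrix $X^{\mathsf T}$.

Call a state *$h$-diffuse* if
$$\sum_{t\le k}\sum_{j\ge h}G_P^{t,j}(x,y)\le3k/N\quad\text{for all }x,y.$$

**Lemma 4.5 (Progress per round).** *For $\ell<R$,*
$$\mathbb E\big[|Z\cap S_{\ell+1}|\cdot\mathbf 1[\text{state }\ell\text{ is }h\text{-diffuse}]\big]\le h+1+\frac{3k}{N}\,\mathbb E|S_{\ell+1}|+\text{negligible}.$$

*Proof.* The vertices of $S_{\ell+1}$ are even in state $\ell$. Their heads form a set $S^*\subseteq W'$ of the same size, determined by the state and $f$. Apart from the one segment that may contain $z_0$, each vertex of $Z\cap S_{\ell+1}$ accounts for a distinct $\Gamma$-step of the chain into $S^*$.

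The first $h$ $\Gamma$-steps contribute at most $h$. To count the rest, condition on the state and $f$. By Lemma 4.3(b), we may replace the chain by a $T$-walk from $z_0$ at negligible cost. The expected count is then at most
$$\sum_{i,t\le k}\ \sum_{j\ge h}\alpha_i^{\mathsf T}G_T^{t,j}\mathbf 1_{S^*}.$$
By (3), replacing $G_T$ with $G_P$ changes this by at most $k^3\sqrt K\,\xi_\ell$. In an $h$-diffuse state, the resulting sum is at most $3k|S^*|/N$. ∎

### 4.4 The prediction horizon grows linearly

**Lemma 4.6.** *With probability $1-o(1)$, every state $\ell$ is $(3\ell+1)$-diffuse.*

*Proof.* In state $\ell$, consider the probability that a $P$-walk from $x$ is at $y$ at time $t$ and has made at least $3\ell+1$ $\Gamma$-steps. Let $\lambda_\ell/N$ be its maximum over $x$, $y$ and $t\le k$. Then $\lambda_0\le1$, and it suffices to show that every $\lambda_\ell$ is at most $3$.

A walk counted by $\lambda_{\ell+1}$ is a $P'$-walk with at least $3\ell+4$ free steps of Alice. By Lemma 4.1 it has at least $3\ell+3$ $\Gamma$-steps, where $\Gamma$ still refers to Bob. Cut it just before the second $\Gamma$-step and just after the second-to-last. The probability in question is at most
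$$\sum_{i,i'}\ \sum_{j\ge3\ell+1}\alpha_i^{\mathsf T}G_{P'}^{t-i-i',j}\beta_{i'},$$
where $\alpha$ and $\beta$ are the vectors in (3) for the walk from $x$ and the reversed walk from $y$.

Replacing $G_{P'}$ with $G_P$ changes this by at most $k^3K\xi_\ell/N$. For each $t'\le k$, every entry of $\sum_{j\ge3\ell+1}G_P^{t',j}$ is at most $\lambda_\ell/N$. Hence $\lambda_{\ell+1}\le\lambda_\ell+k^3K\xi_\ell$. Lemma 4.4 and Markov's inequality finish the proof. ∎

### 4.5 Short cycles rule out traps

For part (a) we need a constant $h$. The obstacle would be a set of vertices that traps the walk for a long time. We show that such a trap raises the conditional expected number of short cycles well above its prior value, which is unlikely under any protocol.

**Lemma 4.7.** *Let $Q$ be doubly stochastic with $\|Q\|_F^2\le K$, and let $0<\theta\le1/K$. Put $\Lambda(\varepsilon)=\sum_{j\ge1}(1-\varepsilon)^j\operatorname{tr}(Q^j)/j$. If a unit vector $v\perp\mathbf 1$ satisfies $\|(I-Q)v\|\le\theta$, then*
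$$\Lambda(\theta)\ge2\ln(1/\theta)-3\ln K-O(1).$$

*Proof.* For $\theta\le\varepsilon\le1/K$, let $X=(1-\varepsilon)Q$ and $F=(I-X)^{-1}$, so that $\|F\|\le1/\varepsilon$. The matrix
$$D=F+F^{\mathsf T}-I=F^{\mathsf T}(I-X^{\mathsf T}X)F$$
is positive definite. Its eigenvalues $\zeta_1\ge\zeta_2\ge\cdots$ are at most $2/\varepsilon$.

Since $Q$ is nonnegative, $\ln\det F=\Lambda(\varepsilon)\ge0$. Each singular value $\sigma$ of $Q$ lies in $[0,1]$, and concavity gives $\ln(1-(1-\varepsilon)^2\sigma^2)\ge\sigma^2\ln\varepsilon$. Hence $\ln\det D\ge-K\ln(1/\varepsilon)$.

A unit vector $u\in\operatorname{span}(\mathbf 1,v)$ satisfies $\|(I-X)u-\varepsilon u\|\le\theta$, and so $\|Fu-u/\varepsilon\|\le\theta/\varepsilon^2$. By the min–max principle, $\zeta_2\ge2/\varepsilon-2\theta/\varepsilon^2-1$. Using $\zeta-1\ge\ln\zeta$ for the remaining eigenvalues,
$$\begin{aligned}
-\Lambda'(\varepsilon)&\ge\tfrac12\operatorname{tr}(D-I)\ge\tfrac12\ln\det D+\tfrac12\sum_{i\le2}(\zeta_i-1-\ln\zeta_i)\\
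&\ge\frac2\varepsilon-\frac{2\theta}{\varepsilon^2}-2-\ln\frac2\varepsilon-\frac K2\ln\frac1\varepsilon .
\end{aligned}$$
Integrate over $[\theta,1/K]$ and use $\Lambda(1/K)\ge0$. ∎

**Lemma 4.8.** *Let $K=k^{1/100}$, with $k$ above an absolute constant. With probability $1-O(1/\log k)-o(1)$, every state with $|W|\ge N/2$ is $1$-diffuse.*

*Proof.* Put $\theta=k^{-2/3}$. Let $Y$ be the number of cycles of $\pi$ of length at most $k$. In a given state, let $\mu(p)$ be the probability that $\pi$ contains the walk $p$, and let its *weight* $\nu(p)$ be the product of $P$ along $p$.

**Step 1: The return chain.** For $y\in W'$ and $x\in W$, let $U(y,x)$ be the total weight of walks from $y$ to $x$ with no $\Gamma$-step. This is the probability that the walk from $y$ first meets $W$ at $x$. It is also the probability that the reversed walk from $x$ first meets $W'$ at $y$.

Every vertex of a finite doubly stochastic chain is recurrent, so both meetings occur almost surely and $U$ is doubly stochastic. Thus $Q=\Gamma U$ is doubly stochastic on $W$, with entries at most $K/N$ and $\|Q\|_F^2\le K$.

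Call a closed walk a *loop* if it starts with a $\Gamma$-step. Then $\operatorname{tr}(Q^j)$ is the total weight of loops with $j$ $\Gamma$-steps.

**Step 2: Long loops contribute little.** By rotating the starting point, the sum of $\text{weight}\times\text{length}/j$ over these loops equals the total weight of all closed walks with $j$ $\Gamma$-steps.

Fix the starting vertex of such a closed walk, and split it at its last $\Gamma$-step. The possible parts before that step have total weight at most $1$. By reversal, so do the parts after it. The step itself has weight at most $K/N$. Over all $2N$ starting vertices, the total is at most $2K$.

Loops longer than $k$ therefore contribute at most $\sum_j(1-\theta)^j\,2K/k\le2$ to $\Lambda(\theta)$.

**Step 3: Short loops count cycles.** Bob has no odd vertex. So a loop of positive weight consists of a free edge $e$ of Bob, a segment $\sigma$ with both ends in $A$, a free edge $e'$ of Alice, and a remaining walk $p$ ending in $W$. The pair $(p,\sigma)$ determines the loop, and $p$ alone determines its number $j(p)$ of $\Gamma$-steps.

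Fix $p$, and let $\sigma$ range over the segments that give length at most $k$. Let $a_\sigma$ and $b_\sigma$ be the probabilities of $e$ and $e'$. Let $a'_\sigma$ and $b'_\sigma$ be their probabilities given that $\pi$ contains $p$. This conditioning keeps $f$ and $g$ independent. So the loop has weight $\nu(p)a_\sigma b_\sigma$ and probability $\mu(p)a'_\sigma b'_\sigma$.

If $\pi$ contains the loop and $p$ repeats no vertex, then the loop goes around its cycle exactly once. Hence
$$\mathbb E[Y\mid\text{state}]\ge\sum_{p\text{ simple}}\mu(p)\langle a',b'\rangle/j(p).$$

We make three negligible changes to this sum. The vectors $a,b$ have entries at most $K/N$ and sums at most $1$, and $\sum_{|p|\le k}|\mu(p)-\nu(p)|=O(kN\Delta)$.

First, replace $\langle a',b'\rangle$ by $\langle a,b\rangle$. We have
$$\langle a',b'\rangle\ge\langle a,b\rangle-\tfrac KN\big(\|a'-a\|_1+\|b'-b\|_1\big),$$
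$$\mu(p)\|a'-a\|_1\le|\mu(p)-\nu(p)|+\sum_e|\mu(pe)-\nu(pe)|,$$
and the analogous bound for $b$, with $e'p$ in place of $pe$. So this change costs $O(kK\Delta)$.

Second, include the nonsimple $p$. Such a path of $\pi$ starts on a cycle of length at most $k$, and on average at most $k$ vertices lie on those cycles. The expected cost is $O(k^2K/N)$.

Third, replace $\mu(p)$ by $\nu(p)$, at cost $O(kK\Delta)$.

The resulting sum is at least the contribution of the short loops to $\Lambda(\theta)$. With Step 2,
$$\mathbb E[Y\mid\text{state}]\ge\Lambda(\theta)-2-\text{negligible}.\tag{4}$$

**Step 4: Conclusion.** The variable $Y$ counts the cycles of length at most $k/2$ in the uniform permutation $g\circ f$. Its mean and variance both equal $\sum_{i\le k/2}1/i\le1+\ln k$. By the martingale maximal inequality, with probability $1-O(1/\log k)$ we have $\mathbb E[Y\mid\text{state }\ell]\le1.1\ln k+1$ for all $\ell$. With probability $1-o(1)$, the negligible terms in (4) are all at most $1$.

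A vector $v$ as in Lemma 4.7 would give $\Lambda(\theta)\ge1.3\ln k-O(1)$. So on these two events no such vector exists. On $\mathbf 1^\perp$, every partial sum $\sum_{j<m}Q^j=(I-Q^m)(I-Q)^{-1}$ then has norm at most $2/\theta$.

Rows of $Q$ and columns of $\Gamma$ have sum at most $1$ and norm at most $\sqrt{K/N}$. Therefore, for $x\in W$,
$$\sum_{t,j\le k}G_P^{t,j}(x,y)\le\sum_{j=1}^k(Q^{j-1}\Gamma)(x,y)\le\frac KN+\frac k{|W|}+\frac{2K}{\theta N}\le\frac{3k}N .\qquad∎$$

### 4.6 Proof of Theorem 3.4

Take $K=k^{1/100}$ for (a) and $K=N^{\delta_0}$ for (b). In both cases $R\ge1$ forces $k\ge1/c$.

Suppose the claimed bound on $C$ fails. For small enough $c$, Lemma 4.2 gives $\mathbb E\sum|S_\ell|\le N/200$. By (2), at most $2\sum|S_\ell|$ vertices are ever fixed. So with probability at least $0.98$, every state has $|W|\ge N/2$.

The final state determines whether $Z$ contains a free vertex. If it does, the $P$-walk from $z_0$ makes a free step before time $k$. It then ends at the protocol's output with probability at most $K/N$. By Lemma 4.3(a), the probability of succeeding while $Z$ contains a free vertex is $o(1)$. Also, $|Z|=k$ with probability $1-o(1)$.

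Put $h=1$ in case (a) and $h=3R-2$ in case (b). By Lemmas 4.6 and 4.8, with probability at least $1/2$ all of the following hold:

- $|Z|=k$;
- every vertex of $Z$ is fixed in the final state;
- every state $\ell<R$ is $h$-diffuse.

On this event, (2) gives $k\le\sum_{\ell=1}^R(2|Z\cap S_\ell|+1)$. Taking expectations and applying Lemma 4.5,
$$k/2\le R(2h+3)+6k/200+o(1).$$
The first term is at most $5ck$ in case (a) and $6c^2k$ in case (b). This is a contradiction. ∎

### 4.7 Lower bounds in Theorems 3.1 and 3.2

Put $\delta=\delta_0/3$, $N=\lfloor n/4\rfloor$, $k'=\min(k,\lfloor N^{\delta_0}\rfloor)$ and $d=k-k'$.

Embed a two-party instance with $k'$ hops as follows. Each token $i\le d$ points to $i+1$. The next $N$ tokens form $A$, with start vertex $d+1$, and the following $N$ form $B$. Bob's pointer to $d+1$ is redirected to $1$, and all remaining tokens point to themselves. The two answers agree unless the two-party chain returns to its start within $k'$ steps, which has probability $o(1)$. Fix the randomness so that the success probability is at least $0.6$.

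Alice simulates the tokens up to $d+N$, and Bob simulates the rest. A token's state is determined by its input and the caches so far. It therefore suffices to make each cache public.

*Merging.* In each layer, both players send the product of their elements. Thus $R=2L$, $C=2LM$ and $q=0$. Theorem 3.4 gives
$$L=\Omega\big(\min\{\sqrt{k'},r\}\big)\quad\text{and}\quad L=\Omega\big(\min\{k',\,r\log k'/\log n\}\big).$$
If $k'=k$, adding these proves the claim. Otherwise $r\le n^\delta\le\sqrt{k'}$, and the first bound gives $L=\Omega(r)$.

*Eviction.* In each layer, both players name their own top $s$ tokens and disclose those pointers. Both can then compute the candidates' states and scores, and hence the cache. Thus $R=2L$, $q\le2Ls$ and $C=O(Ls\log(er))$. Theorem 3.4(a) gives
$$L=\Omega\big(\min\{k',\ r,\ r\log k'/\log(er)\}\big).$$
The last term is $\Omega(r)$ when $r\le k'$. It is $\Omega(k')$ when $r>k'$, because $x/\log(ex)$ increases for $x\ge1$. Finally, $\min(k',r)=\min(k,r)$. ∎

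### 4.8 Upper bounds and Corollary 3.5

The only attention operation we need is to read the entry at a given position, or detect its absence. One head does this with $O(\log n)$-bit precision. It scores position $j$ by a large multiple of $2ij-j^2$, where $i$ is the target, and includes $j$ and $j^2$ in the value.

*Serial and sweeping constructions.* Caching $z_0,z_1,\dots$ in turn gives depth $O(k)$. Caching all tokens in blocks of $s$ shows the controller all of $\pi$, after which it caches $z_k$ alone. This gives depth $O(r)$. Both constructions work under all three rules, and they complete Theorem 3.2.

They also prove the upper bound of Theorem 3.1 when $r<\sqrt k$, and when $r>k^2\ge k\log n$. So assume $\sqrt k\le r\le k^2$. Then $k,r\le n^{2\delta}$. Put $m=\lceil\sqrt k\rceil\le s/2$.

*Coloring.* Each token $v$ independently draws a uniform color from $100k^3$ colors. It also draws a time $\tau_v\in[m]$ with
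$$\Pr[\tau_v\le t]=\frac2{m-t+2}\qquad(1\le t\le m).$$
In stage $t=1,\dots,m$, an uncolored token $v$ copies the color of $\pi(v)$ if $\pi(v)$ was colored in stage $t-1$. Failing that, if $\tau_v=t$, it becomes a *leader* and takes its own color. The tokens colored in stage $t$ then write their colors to the cache, where their predecessors read them.

A color has $b=O(\log k)$ bits. A layer can therefore hold $s'=\min(n,\lfloor M/(b+\log(er))\rfloor)\ge s$ colors. A stage ends at its first layer that is not full. Each token writes exactly once, so coloring takes at most
$$m+n/s'=O(\sqrt k+r\log k/\log n)$$
layers. The tokens that inherit a leader's color form its *run*, a path of at most $m$ tokens ending at the leader. The runs depend only on $\pi$ and the times.

*Chasing.* The controller announces the color of the current chain position. All tokens of that color volunteer their full pointers. If they fit in the cache, the controller can follow the chain past the current leader.

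They fit with high probability. For a given $z_t$, the expected number of tokens of its color outside its run is at most $n/(100k^3)\le s/(100k)$. By Markov's inequality and a union bound, with probability at least $0.98$ every color class meeting $Z$ has size at most $s$.

It remains to count the runs meeting $Z$. If the cycle of $1$ is shorter than $m$, there are fewer than $m$. Otherwise let $v\in Z$. For $v$ to be a leader with $\tau_v=t$, we need $\tau_{\pi^j(v)}>t-j$ for $1\le j<t$. These times are independent, so this has probability
$$\prod_{i=1}^{t-1}\frac{m-i}{m-i+2}=\frac{(m-t+2)(m-t+1)}{m(m+1)}.$$
For $t\ge2$ we have $\Pr[\tau_v=t]=2/((m-t+2)(m-t+3))$. Hence
$$\Pr[v\text{ is a leader}]\le\frac2{m+1}+(m-1)\frac2{m(m+1)}\le\frac4m .$$
With probability at least $0.9$, at most $1+40\sqrt k$ runs meet $Z$. We stop chasing after that many layers and cache $z_k$. This proves Theorem 3.1. ∎

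*Proof of Corollary 3.5.* The lower bounds follow from Theorem 3.4 by fixing the coins. Exchanging inputs costs $O(N\log N)$ bits.

For the other upper bound, run the construction with $n=2N$ and $s=\lceil n/k^2\rceil$, sending each coloring stage in one exchange. If stage $t$ colors $n_t$ tokens, it costs $O(\log n+n_t(b+\log(en/n_t)))$ bits. Since $\sum_{t\le m}n_t=n$, concavity bounds the total by $O(n\log k)$. Chasing costs $O(\sqrt k\,s\log n)=O(n)$ bits. There are $O(\sqrt k)$ rounds. ∎

**Remark 4.9 (A small controller suffices for the separation).** Attention can traverse the runs in place of the controller. Tokens of the selected color keep a pointer, a hop count, and a flag recording that the pointer has passed their leader. After $O(\log m)$ layers of pointer doubling, each knows its leader's successor and the distance to it. An initial $m$ serial hops detect a short cycle, and the last incomplete run is followed serially.

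The controller then needs only $O(\log n)$ bits of memory. Taking $m=\lceil\sqrt{k\log k}\rceil$ gives depth $O(\sqrt{k\log k}+r\log k/\log n)$. When $k$ and $r$ are $\Theta(\log^3n)$, this still beats eviction by a factor $\Omega(\log n/\log\log n)$.

## 5 Architecture Comparison

Let $L^*=\min\{k,\ r,\ \sqrt k+r\log k/\log n\}$, with parameters in the range of Theorem 3.1.

| Memory per layer | Depth |
|---|---|
| $s$ whole tokens, chosen by arbitrary scores | $\Theta(\min\{k,r\})$ |
| $M$ bits of mixed-precision entries | $\Theta(L^*)$ |
| $M$ bits of merged summaries | $\Theta(L^*)$ |
| Recurrent or linear-attention state of $M$ bits | $\Omega(L^*)$ |

The last row follows as in Section 4.7, since each such layer passes $O(M)$ bits across a cut of the sequence in $O(1)$ messages. Sanford, Hsu and Telgarsky (2024) show, for their $k$-hop task, that these architectures need size $\Omega(n/k^6)$ at any depth below $k$. For $\mathrm{PC}_{n,k}$ with $k\le n^\delta$ and a small constant $c$, we get $M=\Omega(n\log k/L)$ when $L\le ck$, and $M=\Omega(n\log n/L)$ when $L\le c\sqrt k$.

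## 6 Related Work

**Pointer chasing.** Most work concerns the cost of saving a single round, which is $\tilde\Theta(n/k+k)$ (Nisan and Wigderson, 1993; Yehudayoff, 2020; Mao, Yang and Zhang, 2025). Sending a few bits about every pointer goes back to Damm, Jukna and Sgall (1998). Ponzio, Radhakrishnan and Venkatesh (2001) proved the resulting iterated-logarithm bound optimal for constant $k$.

**Techniques.** Questions of kind (i) are a one-coordinate form of density restoration (Göös, Pitassi and Watson, 2017), which Mao, Yang and Zhang applied to pointer chasing. Questions of kind (ii) follow the potential argument behind weak regularity (Frieze and Kannan, 1999). The cycle structure of rectangles of matchings was studied by Raz and Spieker (1995). Clustering by random start times is familiar from Miller, Peng and Xu (2013). Our choice of distribution avoids a logarithmic factor in the number of stages.

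## 7 Discussion

**What the two terms mean.** The term $\sqrt k$ is a cost in time. Unless many pointers are revealed, each round extends the prediction horizon by only a constant number of unrevealed hops, so $L$ rounds cover $O(L^2)$ hops. The term $r\log k/\log n$ is a cost in information. Any large speedup requires about $\log k$ bits per token, whatever those bits encode. Eviction pays $\log n$ bits for each token it stores, and this accounts for the gap.

**Limitations and scope.** The results are asymptotic, and we have not optimized $c$ or $\delta$. The short codes are computed by the network, so the upper bound does not say that rounding a trained model's cache gives the same gain. The construction uses randomness and requires tokens outside the cache to keep reading it.

**Open problems.**

1. Determine the tradeoff when $k<\log n$, and when both $k$ and $r$ exceed $n^\delta$.
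2. Decide whether deterministic quantized caches attain the same depth.
3. Extend Theorem 3.4(a) to protocols that output only one bit of $z_k$.
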